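# When the Devil Moves First: What Codes Can Make of Random Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network of $n$ threshold neurons can store $2^{\Omega(n/\log n)}$ error-correcting memories with $O(\log n)$ links per neuron, if the designer chooses both links and memories. We ask what remains when a devil chooses the links, keeping each independently with probability $p$, and the designer then picks weights, thresholds and memories with the graph in full view. Memories must be recovered in one synchronous step from a fixed rate $0<\rho<1/2$ of random errors, and $\log n\ll pn\le n^{1-\gamma}$ for a fixed $\gamma>0$. We show that the largest number of memories differing pairwise in a fixed fraction $\tau<1/2$ of their components is $2^{\Theta(pn/\log n)}$. The separation requirement can be dropped when $pn\le n^{\alpha}$ for some $\alpha=\alpha(\rho)>0$, and over the whole range of $p$ when $\rho$ is close enough to $1/2$. As $\rho\to1/2$, the constant in the exponent (to base 2) is then asymptotic to $(1-2\rho)^2/2$.

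## 1 ON LETTING THE DEVIL MOVE FIRST

Biswas and Venkatesh (1990) studied two kinds of sparse associative memory. On a random graph, with all choices of memories admissible, the outer-product capacity falls with the number of surviving links. On a block graph, a code that restricts the admissible memories makes the capacity superpolynomial, and it can grow as the graph thins. They did not try a designed code on a random graph. Their second result encourages the following thought.

> *The Designer's Hope: Once the pattern of sparsity is known, a suitable code will turn it to advantage.*

The hope is not idle. A random graph contains unusually dense subgraphs, and a designer who has seen it may seek them out. The designer may also use overlapping structures, weights on many scales, and neurons that seldom fire.

We show that, in the ranges stated above, the hope fails. On a random graph of degree $d$ the best design stores $2^{\Theta(d/\log n)}$ memories. Seeing the graph gains at most a constant factor in the exponent, and this factor tends to one as $\rho\to1/2$.

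Earlier capacity results for sparse graphs concern random memories and the outer-product algorithm (Komlós and Paturi, 1993; Löwe and Vermet, 2015). Work on designed memories has supplied constructions on graphs of the designer's choosing. Hillar and Tran (2018) store cliques, Fiete, Schwab and Tran (2014) obtain $2^{\Omega(n/\log n)}$ memories from blocks, and Chaudhuri and Fiete (2019) obtain exponentially many with expanders and repeated updates. We know of no earlier subexponential upper bound that covers all codes and all weights on a known random graph. The nearest analogue is the bound of Golovnev, Regev and Weinstein (2018) on the minrank of random graphs, which also limits what a design fitted to the graph can do.

**Notation** We write $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $D(\cdot\|\cdot)$ is relative entropy. "With high probability" means with probability tending to one over the choice of the graph.

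## 2 RECURRENT NETWORKS

### 2.1 DOMINATORS

An interconnection graph is a set $G\subseteq[n]^2$, and $\partial i=\{j:(i,j)\in G\}$ is the set of inputs to neuron $i$. A network on $G$ has arbitrary real weights and thresholds, and updates by
$$u_i'=\operatorname{sgn}\Big(\sum_{j\in\partial i}w_{ij}u_j-\theta_i\Big),\qquad \operatorname{sgn}0=1 .$$

Fix $0<\rho<1/2$ and put
$$\lambda=1-2\rho,\qquad \beta=2\sqrt{\rho(1-\rho)}=\sqrt{1-\lambda^2},\qquad K=\frac{(1-2\rho)^2(1-\rho)}{2\rho}=\frac{\lambda^2(1+\lambda)^2}{2\beta^2}.$$
A random probe of $\mathbf u\in\mathbb B^n$ has components $u_j\xi_j$, where the $\xi_j\in\mathbb B$ are independent with mean $\lambda$. We call their joint law $P$. The *signed field* at neuron $i$ is
$$X_i=\sum_{j\in\partial i}w_{ij}u_iu_j\xi_j-\theta_iu_i .$$
The neuron outputs $u_i$ if $X_i>0$ and errs if $X_i<0$.

**Definition 2.1** A state $\mathbf u$ is an *$\epsilon$-dominator* if one synchronous step takes its random probe to $\mathbf u$ with probability at least $1-\epsilon$.

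### 2.2 CAPACITY

**Definition 2.2** The *capacity* $C(G)$ is the largest number of $\epsilon$-dominators of a network on $G$. The *separated capacity* $C_\tau(G)$ is the largest size of a set of $\epsilon$-dominators of one such network with pairwise Hamming distances at least $\tau n$.

REMARKS: An upper bound on $C(G)$ limits the number of distinct memories for every code and every storage algorithm, including those that depend on $G$. Adding links cannot decrease either capacity.

## 3 RANDOM GRAPHS

The devil places each pair $(i,j)$ in $RG_n$ independently with probability $p$. Write $d=pn$. Unless stated otherwise we assume, for a fixed $\gamma>0$, that
$$d/\log n\to\infty,\qquad d\le n^{1-\gamma}.\tag{1}$$
The tolerance $\epsilon>0$ is fixed, and is at most a constant $\epsilon_0(\rho,\gamma)$ chosen in Section 5. Our constructions have failure probability tending to zero, so the results also hold for dominance in the sense of Biswas and Venkatesh.

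**Theorem 3.1** *Fix $0<\rho<1/2$ and $0<\tau<1/2$, and assume (1). With high probability,*
$$\log_2C_\tau(RG_n)=\Theta\Big(\frac{pn}{\log n}\Big),$$
*where the implied constants depend only on $\rho$ and $\tau$.*

**Theorem 3.2** *For each $0<\eta\le1$ there is a $\chi>0$, depending only on $\eta$, with the following property. Assume (1) and $K\log d\le\chi\log n$. Then with high probability*
$$(1-o(1))\max\Big\{1-\beta,\ \frac K{8000}\Big\}\frac{pn}{\log n}\ \le\ \log_2C(RG_n)\ \le\ (1+\eta)K\,\frac{pn}{\log n}.$$

The extra hypothesis holds for every $\rho$ if $d=n^{o(1)}$. As $\rho\to1/2$, both $K$ and $1-\beta$ are asymptotic to $\lambda^2/2$, and the hypothesis eventually holds for every $d$. This gives the following.

**Corollary 3.3** *For each $\eta>0$ there is a $\rho_0<1/2$ such that, for fixed $\rho\in[\rho_0,1/2)$ and every $p$ satisfying (1), with high probability $\log_2C(RG_n)$ is within a factor $1\pm\eta$ of*
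$$\frac{(1-2\rho)^2\,pn}{2\log n}.$$

**Corollary 3.4** *Fix $0<\rho<1/2$, and drop assumption (1). With high probability, $C(RG_n)$ is polynomially bounded if $pn=O(\log^2n)$, and exceeds every polynomial if $pn/\log^2n\to\infty$.*

The first assertion follows by adding random links until $d$ is a constant multiple of $\log^2n$ and applying Theorem 3.2. The second follows from Theorem 4.1 below.

EXAMPLE: Allow $\log^3n$ links per neuron. A block graph then supports $2^{\Omega(n/\log n)}$ dominators. A random graph supports only $2^{\Theta(\log^2n)}$, however it is used.

REMARKS: For unrestricted memories and the outer-product algorithm, Biswas and Venkatesh found the capacity $(1-2\rho)^2pn/2\log pn^2$. So in the ranges above, the best code exponentiates the ordinary capacity and does no more.

We have not determined the exact constant for fixed $\rho$. We do not know whether the extra hypothesis of Theorem 3.2 is needed for the order of growth. Our upper bounds do not address degrees $n^{1-o(1)}$ or recall in several steps.

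## 4 BLOCK CODES

The lower bounds need only $d/\log n\to\infty$. The first uses a block code of Biswas and Venkatesh with antipodal generating vectors. For $p=1$ it is the construction of Fiete, Schwab and Tran.

**Theorem 4.1** *There is a set of $2^{(1-o(1))(1-\beta)d/\log n}$ memories, chosen without seeing the graph, which with high probability are all $o(1)$-dominators under the outer-product algorithm on $RG_n$.*

PROOF: Let $b=\lceil\log(n\log n)/(p(1-\beta))\rceil$. Split the neurons into $m=\lfloor n/b\rfloor$ blocks of size at least $b$, and store the $2^m$ states that are constant on blocks. The outer-product weights are equal and positive within blocks, and zero between them.

For every memory, $X_i$ is then a positive multiple of $\sum_j g_{ij}\xi_j$. Here $j$ runs over the block of $i$, and $g_{ij}$ indicates a surviving link. If $e^{2t}=(1-\rho)/\rho$, then $\mathbf Ee^{-tg_{ij}\xi_j}=1-p(1-\beta)$. Hence $X_i\le0$ with probability at most $1/(n\log n)$ over graph and probe together. Sum over $i$ and apply Markov's inequality to the graph. ∎

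Take $\tau<\tau'<1/2$. By the Gilbert–Varshamov bound, $2^{\Omega(m)}$ of these memories differ pairwise in at least $\tau'm$ blocks. This gives the lower bound in Theorem 3.1.

For small $\rho$, coupling the blocks does much better.

**Theorem 4.2** *With high probability some network on $RG_n$ has at least $2^{Kd/(8000\log n)}$ states that are $o(1)$-dominators.*

PROOF: We first show that for all large $N$ there is an $N\times N$ matrix $J$ such that

- its entries have modulus at most $\log N$, and its rows have squared norm at most $2N$;
- at least $2^{N/9}$ vectors $\mathbf y\in\mathbb B^N$ satisfy $y_a(J\mathbf y)_a\ge\sqrt N/5$ for all $a$.

The count follows Tanaka and Edwards (1980). Let $J$ be symmetric Gaussian, with variance 1 off the diagonal and 2 on it. Then $\mathbf r=J\mathbf 1$ has the law of $\sqrt N\mathbf z+z_0\mathbf 1$, with $z_0,\dots,z_N$ independent standard normals. So the event that all $r_a\in[\sqrt N/5,11\sqrt N]$ has probability at least
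$$\mathbf P\{0\le z_0-\sqrt N/2\le1\}\;\mathbf P\{-0.3\le z_1\le10\}^N\ge0.545^N .$$

Let $\Pi$ project onto $\mathbf 1^\perp$. The matrix $\Pi J\Pi$ is independent of $\mathbf r$. With probability $1-o(1)$ its entries have modulus at most $\frac12\log N$ and its squared row norms are at most $1.5N$. On the event above, the entries of $J-\Pi J\Pi$ are $O(N^{-1/2})$. By invariance under sign changes, the expected number of suitable $\mathbf y$, counted only when $J$ meets the first requirement, is at least $(1-o(1))1.09^N>2^{N/9}$.

Now fix $N$ large in terms of $\rho$, and let $b=\lceil400\beta^2\log n/(\lambda^2p)\rceil$. Form $\lfloor n/bN\rfloor$ groups, each of $N$ blocks of size $b$, and hold the remaining neurons constant. In each group, store the suitable vectors $\mathbf y$, with $y_a$ repeated across block $a$.

Let neuron $i$ lie in block $a$ and have $n_{ic}$ inputs in block $c$ of its group. If $n_{ic}\ge pb/2$, give these links weight $J_{ac}/n_{ic}$. All other weights are zero. The inequality fails with probability at most $e^{-pb/8}=n^{-\Omega(1)}$, independently over $c$. So with high probability each neuron loses at most a constant number of blocks, and that constant does not depend on $N$.

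For every memory, $X_i$ now has mean at least $\lambda\sqrt N/6$ and variance at most $4N\beta^2/pb$. Its centred summands are bounded by $4\log N/pb$. For large $N$, Bernstein's inequality gives
$$P\{X_i\le0\}\le\exp(-\lambda^2pb/324\beta^2)\le n^{-1.2}.$$
There are at least $2^{(1-o(1))n/9b}$ memories, and $K\le2\lambda^2/\beta^2$ gives the stated count. ∎

## 5 WHAT NO CODE CAN DO

Let $\mathbf U$ have a law $\mu$ on $\mathbb B^n$. Write $H(\mu)$ for its entropy and $S(\mu)$ for the sum of the entropies of its components, both in bits. Put
$$v_i=\operatorname{Var}U_i,\qquad \sigma=\frac1n\sum_iv_i,\qquad \kappa_{ij}=\frac{\operatorname{Cov}(U_i,U_j)^2}{v_i},$$
with $\kappa_{ij}=0$ if $v_i=0$. For a set $F$ of pairs let $\kappa(F)=\sum_{(i,j)\in F}\kappa_{ij}$.

The proof has three parts. A large set of memories carries a law with $\kappa([n]^2)$ small. No law can concentrate much more than its share of $\kappa$ on the links of $RG_n$. Error correction, however, requires $\kappa(RG_n)$ to be large.

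We use one tail bound throughout. If $Z$ is binomial with mean $m$ and $s,t>0$, then $\mathbf Ee^{sZ}\le\exp(mse^s)$, so
$$\mathbf P\{Z\ge e^sm+t/s\}\le e^{-t}.\tag{2}$$

### 5.1 LARGE CODES CONTAIN WEAK CORRELATIONS

Eldan and Shamir (2020) deduce a comparison of $H$ with $S$ from covariance bounds. We go in the opposite direction.

**Lemma 5.1** *If $\mu$ maximises $H-S/b$ among the laws on a set $\mathcal M\subseteq\mathbb B^n$, then $\kappa([n]^2)\le bn\sigma$.*

PROOF: Fix $j$ and perturb $\mu$ to $(1+t(U_j-\mathbf EU_j))\mu$. Measure entropy in nats. At $t=0$ the second derivative of $H$ is $-v_j$. The mean of $U_i$ moves at rate $\operatorname{Cov}(U_i,U_j)$, and the entropy of a sign has second derivative $-1/v_i$ as a function of its mean. So the second derivative of $S$ is $-\sum_i\kappa_{ij}$. Maximality gives $\sum_i\kappa_{ij}\le bv_j$. Sum over $j$. ∎

### 5.2 CORRELATIONS CANNOT BE FITTED TO THE GRAPH

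Since $\mu$ may depend on the graph, we need a bound that holds for all laws at once. We approximate $\mu$ by multiplicative corrections, as in Trevisan, Tulsiani and Vadhan (2009), and treat each scale separately, as in Haviv and Regev (2016). All scales draw on a single entropy budget, so no factor is lost for their number.

**Lemma 5.2** *Fix $0<\delta\le1$. Let $F\subseteq[n]^2$ have $|F|\le n\Delta$, where $\Delta\to\infty$, and let $E$ retain each pair of $F$ independently with probability $r$. With probability $1-o(1)$, every law $\mu$ with $\sigma\ge\max\{\Delta^{-4},1/n\}$ satisfies, for all $s\in[\delta,\log\Delta]$,*
$$\kappa(E)\le e^sr\,\kappa(F)+O_\delta\Big(n\sigma\log\frac2\sigma\cdot\frac{\log\Delta}s\Big).$$

PROOF: *Continuity.* Write the square roots of the four probabilities of $(U_i,U_j)$ as
$$(r_+\cos\phi_+,\ r_+\sin\phi_+,\ r_-\cos\phi_-,\ r_-\sin\phi_-),$$
where $r_\pm^2=\mu\{U_i=\pm1\}$. Then $\sqrt{\kappa_{ij}}=2r_+r_-|\cos^2\phi_+-\cos^2\phi_-|$. In the unit ball this function has squared gradient at most $8(r_+^2+r_-^2)\le8$. So if $\hat\mu$ is another law, and $q,\hat q$ are the probabilities of a cell of $(U_i,U_j)$ under the two laws,
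$$\big(\sqrt{\kappa_{ij}}-\sqrt{\hat\kappa_{ij}}\big)^2\le8\sum_{\text{cells}}\big(\sqrt q-\sqrt{\hat q}\big)^2 .\tag{3}$$

*Corrections.* Given a cell with $q\ne\hat q$, let $\omega$ be a signed power of two between $\omega^*/2$ and $\omega^*=(q-\hat q)/(2(q+\hat q))$. Multiply $\hat\mu$ by $e^\omega$ on the cell and renormalise. This lowers $D(\mu\|\hat\mu)$ by
$$\omega q-\log(1+\hat q(e^\omega-1))\ \ge\ \omega(q-\hat q)-\hat q\omega^2\ \ge\ \frac{(q-\hat q)^2}{8(q+\hat q)}\ \ge\ \frac{(\sqrt q-\sqrt{\hat q})^2}8 .\tag{4}$$
Also $|\omega|\ge(\sqrt q-\sqrt{\hat q})^2/8$. Corrections commute with one another.

*Approximation.* Changing the signs of components does not affect $\sigma$ or $\kappa$. So assume $\mu\{U_i=1\}\le1/2$ for every $i$; these probabilities then sum to at most $n\sigma/2$. Start from the product law $\hat\mu$ whose components equal 1 with probability $\hat\sigma$, the power of two in $(\sigma/4,\sigma/2]$. Initially
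$$D(\mu\|\hat\mu)\le\mathbf E_\mu\log\frac1{\hat\mu(\mathbf U)}=O(B),\qquad B:=n\sigma\log\frac2\sigma .$$

Choose $0<\zeta<1/2$ with $((1+\zeta)/(1-2\zeta))^2\le e^{\delta/2}$, and let $a_l=(1+\zeta)^{-l}$. Run stages $l=1,\dots,\ell$, where $\ell$ is the first index with $a_\ell^2\le\sigma/\Delta$. In stage $l$, apply corrections as long as some cell of a pair in $F$ has $(\sqrt q-\sqrt{\hat q})^2\ge\zeta^2a_l^2/32$. If $m_l$ corrections are made in stage $l$, then (4) gives
$$\sum_lm_la_l^2=O_\delta(B).\tag{5}$$
At the end of stage $l$, let $F_l$ be the set of pairs in $F$ with $\sqrt{\hat\kappa_{ij}}\ge(1-\zeta)a_l$. By (3), within $F$,
$$\{\sqrt{\kappa_{ij}}\ge a_l\}\subseteq F_l\subseteq\{\sqrt{\kappa_{ij}}\ge(1-2\zeta)a_l\}.\tag{6}$$

*Counting.* The set $F_l$ is determined by $\hat\sigma$, by $l$, and by a multiset of at most $M_l=\lceil n\sigma\rceil+m_1+\dots+m_l$ corrections. Only $O_\delta(\log\Delta)$ values of $\omega$ can occur. So for large $\Delta$ the corrections come from a fixed list of length $R\le n\Delta^2$. For any integer $M\ge\max\{1,n\Delta^{-4}\}$, the number of multisets of size at most $M$ is
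$$\binom{R+M}M\le\big(e(1+R/M)\big)^M\le\Delta^{7M}.$$

Apply (2), with $t=8M\log\Delta$, to every set so described and every parameter $s_0=2^j\delta/2\le\log\Delta$, $j\ge0$. There are $O_\delta(\log^3\Delta)$ choices of $(\hat\sigma,l,s_0)$, so the total failure probability is $O_\delta(\log^3\Delta)\sum_{M\ge1}\Delta^{-M}=o(1)$. Outside the failure event, for every $\mu$,
$$|E\cap F_l|\le e^{s_0}r|F_l|+8M_l\log\Delta/s_0 .\tag{7}$$

*Summation.* Choose $s_0\in(s/4,s/2]$ and put $c_l=a_{l-1}^2-a_l^2$. Since $\kappa_{ij}\le1$, the first inclusion in (6) gives
$$\kappa(E)\le|F|a_\ell^2+\sum_lc_l|E\cap F_l| ,$$
and $|F|a_\ell^2\le n\sigma$. The second inclusion gives $\sum_lc_l|F_l|\le e^{\delta/2}\kappa(F)$. Telescoping and (5) give $\sum_lc_lM_l=O_\delta(B)$. Substituting (7) proves the lemma. ∎

**Proposition 5.3** *For $0<\delta\le1$ there is a constant $A(\delta)$ such that the following holds with high probability when $d\ge\log n$. For every law $\mu$ with $\sigma\ge\max\{d^{-4},1/n\}$ and every $s\in[\delta,\log d]$,*
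$$\kappa(RG_n)\le e^sp\,\kappa([n]^2)+A(\delta)\,n\sigma\log\frac2\sigma\cdot\frac{\log d}s .$$

PROOF: If $pd^2\ge1$, then $n\le d^3$, and Lemma 5.2 applies with $F=[n]^2$ and $\Delta=n$.

Otherwise let the devil cut twice. He first forms $G^+$ by keeping pairs with probability $pd^2$, and then keeps each pair of $G^+$ with probability $d^{-2}$. With high probability $|G^+|\le2nd^3$. Apply the lemma, with $\delta/2$ in place of $\delta$, to both cuts. For the first take $\Delta=n$ and parameter $\delta/2$; for the second take $\Delta=2d^3$ and parameter $s/2$. This gives
$$\kappa(RG_n)\le e^{s/2}d^{-2}\Big[e^{\delta/2}pd^2\kappa([n]^2)+O_\delta(B\log n)\Big]+O_\delta(B\log d/s).$$
Finally, $e^{s/2}d^{-2}\log n\le1\le\log d/s$. ∎

### 5.3 ERROR CORRECTION NEEDS CORRELATIONS ON THE LINKS

All neurons see the same probe, so their errors are dependent. The next lemma shows that a random graph keeps this dependence weak. Call a vector $\mathbf z$ *tame* if $\|\mathbf z\|_\infty\le A_0$ and $\|\mathbf z\|_2^2\le A_0\log n$, where $A_0=2/\beta^2$.

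**Lemma 5.4** *Under (1), with high probability:*

a) *No nonempty set of $m\le n/d^3$ neurons spans $2m$ or more links.*

b) *For every tame $\mathbf z$, all but $4A_0\log^2n$ neurons $k$ have $\sum_j|z_jz_j'|\le A_1$ for every tame $\mathbf z'$ supported on $\partial k$. Here $A_1$ depends only on $\rho$ and $\gamma$.*

PROOF: For (a), the expected number of such sets of size $m$ is at most $(en/m)^m(emp/2)^{2m}\le(e^3/4d)^m$. Sum over $m$.

For (b), apply (2) with $s=\frac\gamma2\log n$ and $t=2(|T|+|J|)\log n$. With high probability, all $T,J\subseteq[n]$ satisfy
$$|RG_n\cap(T\times J)|\le n^{-\gamma/2}|T||J|+\tfrac4\gamma(|T|+|J|).\tag{8}$$
Let $J=\{j:z_j^2\ge1/\log n\}$, so that $|J|\le A_0\log^2n$. By (8), at most $2A_0\log^2n$ neurons have $8/\gamma$ or more inputs in $J$.

Next integrate (8) over the level sets of $z_j^2$ outside $J$. For every $T$ this gives
$$\sum_{k\in T}\ \sum_{j\in\partial k\setminus J}z_j^2\le n^{-\gamma/2}|T|\,\|\mathbf z\|_2^2+\tfrac4\gamma\big(|T|/\log n+\|\mathbf z\|_2^2\big).$$
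So the inner sum exceeds $8/(\gamma\log n)$ for at most $2A_0\log^2n$ neurons. For each remaining neuron, Cauchy–Schwarz gives $\sum_j|z_jz_j'|\le8A_0^2/\gamma+\sqrt{8A_0/\gamma}$. ∎

From now on we assume that the graph has these properties. Set $c=\rho/(2(1-\rho))$ and $a=c^2/(4+c^2)$.

**Lemma 5.5** *There is an $\epsilon_1(\rho,\gamma)>0$ such that the following holds for large $n$. Fix a state $\mathbf u$ and a nonempty set $I$ of neurons. Suppose that each $i\in I$ has a product law $Q_i$ for $\boldsymbol\xi$ that agrees with $P$ outside $\partial i$ and satisfies*
$$Q_i\{X_i<0\}\ge a,\qquad D(Q_i\|P)\le\log|I|-(\log n)^{2/3}.$$
*Then $P\{X_i<0\text{ for some }i\}>\epsilon_1$.*

PROOF: We use a truncated second moment, as in channel resolvability (Han and Verdú, 1993). Write the mean of $\xi_j$ under $Q_i$ as $\lambda+\beta z_{ij}$. The vector $\mathbf z_i$ is supported on $\partial i$, and it is tame by Pinsker's inequality. The likelihood ratios satisfy
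$$L_i=\frac{dQ_i}{dP}=\prod_j\Big(1+z_{ij}\frac{\xi_j-\lambda}\beta\Big),\qquad \mathbf E_PL_iL_k=\prod_j(1+z_{ij}z_{kj}).\tag{9}$$

Since $y\log^2y\le(y-1)^2$, the variance of $\log L_i$ under $Q_i$ is at most $\|\mathbf z_i\|_2^2=O(\log n)$. Put $T=|I|\exp(-\frac12(\log n)^{2/3})$. Chebyshev's inequality gives $Q_i\{L_i>T\}=o(1)$. Hence
$$Z=\sum_{i\in I}L_i\,\mathbf 1\{X_i<0,\ L_i\le T\}$$
has $\mathbf E_PZ\ge a|I|/2$.

In $\mathbf E_PZ^2$, every pair $(i,k)$ contributes at most $T$. By (9) and Lemma 5.4(b), all but $O(|I|\log^2n)$ pairs contribute at most $e^{A_1}$. Thus $\mathbf E_PZ^2\le(e^{A_1}+o(1))|I|^2$, and $P\{Z>0\}\ge a^2e^{-A_1}/4-o(1)$. ∎

Choose $\epsilon_0$ smaller than each of $\epsilon_1$, $\rho$ and $a^2e^{-c^2/\beta^2}$.

**Proposition 5.6** *Uniformly over networks on $RG_n$, and over laws $\mu$ on their $\epsilon$-dominators with $n\sigma\ge n^{1/6}$,*
$$\kappa(RG_n)\ge(1-o(1))\,n\sigma\,\frac{\log(n\sigma)}K .$$

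PROOF: Fix $i$ with $v_i>0$. Neuron $i$ is not constant, so we may scale its weights, written $w_j$, to have unit norm. Let $\nu$ be the equal mixture of $\mu(\cdot\,|U_i=1)$ and $\mu(\cdot\,|U_i=-1)$. Then $\mu\ge(v_i/2)\nu$. Put
$$V_j=u_iu_j,\qquad x_j=\mathbf E_\nu V_j=\frac{\operatorname{Cov}(U_i,U_j)}{v_i},\qquad Y_i=\sum_{j\in\partial i}x_j^2 .$$
Thus $\kappa(RG_n)=\sum_iv_iY_i$. We construct a noise law, of cost about $KY_i$, under which neuron $i$ errs with probability at least $a$.

*The noise law.* For $|t|\le1$ define
$$f(t)=\frac{\lambda(1-t)}{1+\lambda|t|}.$$
Then $0\le f\le2\lambda/(1+\lambda)=1-2c$ and $|f(t)-\lambda|\le2|t|$. Given $\mathbf u$, let $Q$ be the product law in which $\xi_j$ has mean $f(V_jx_j)-cw_jV_j$ for $j\in\partial i$, and mean $\lambda$ otherwise. These means lie in $[-c,1-c]$.

*Its cost.* Let $\varphi(m)$ be the relative entropy of a sign of mean $m$ from one of mean $\lambda$. Then $\varphi(\lambda)=\varphi'(\lambda)=0$ and $\varphi''(m)=1/(1-m^2)$.

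- For $t\ge0$, we have $0\le\lambda-f(t)\le\lambda(1+\lambda)t$, and $\varphi''\le1/\beta^2$ between $f(t)$ and $\lambda$.
- For $t<0$, we have $0\le f(t)-\lambda\le\lambda(1-\lambda)|t|$, and $\varphi''\le1/(1-\lambda)$ between $\lambda$ and $f(t)$.

In both cases $\varphi(f(t))\le Kt^2$. Since $\varphi''\le1/c$ on $[-c,1-c]$, Taylor's theorem gives
$$D(Q\|P)\le\sum_{j\in\partial i}\big(Kx_j^2+2|x_jw_j|+w_j^2\big)\le KY_i+2\sqrt{Y_i}+1.\tag{10}$$

*Its effect.* The mean of $X_i$ under $Q$ is
$$M(\mathbf u)=\sum_jw_jV_jf(V_jx_j)-\theta_iu_i-c ,$$
and its variance is at most 1. The identity $(1+x)f(x)=(1-x)f(-x)$ gives $\mathbf E_\nu V_jf(V_jx_j)=0$. Also $\mathbf E_\nu U_i=0$. Hence $\mathbf E_\nu M=-c$.

We also need a lower bound on $M$. Every $\epsilon$-dominator has $\mathbf E_PX_i\ge0$. For otherwise, the product law with means $\lambda-cw_jV_j$ makes the mean of $X_i$ less than $-c$. By Cantelli's inequality, that law gives $\{X_i<0\}$ probability at least $a$. Cauchy–Schwarz and (9) then give $P\{X_i<0\}\ge a^2e^{-c^2/\beta^2}>\epsilon$, a contradiction.

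It follows that $M\ge-2\sqrt{Y_i}-c$ on the support of $\mu$. Together with $\mathbf E_\nu M=-c$, this yields
$$\mu\{M\le-c/2\}\ \ge\ \frac{v_i}2\,\nu\{M\le-c/2\}\ \ge\ \frac{v_i}2\cdot\frac c{c+4\sqrt{Y_i}}.\tag{11}$$
Whenever $M(\mathbf u)\le-c/2$, Cantelli's inequality gives $Q\{X_i<0\}\ge a$.

*Many neurons.* Fix $\eta>0$ and suppose that $\sum_iv_iY_i\le(1-2\eta)n\sigma\log(n\sigma)/K$. By Markov's inequality, the neurons with $KY_i\le(1-\eta)\log(n\sigma)$ have total variance at least $\eta n\sigma$. Sum (11) over these neurons. For large $n$, some single memory has $M\le-c/2$ at a set $I$ of at least $n\sigma/\log n$ of them. By (10), their noise laws satisfy the hypotheses of Lemma 5.5. That memory is therefore not an $\epsilon$-dominator, a contradiction. ∎

### 5.4 THE UPPER BOUNDS

Let $k=Kd/\log n$, which tends to infinity. Let $\mathcal M$ be a set of $\epsilon$-dominators of one network. Suppose that $\mu$ maximises $H-LkS/n$ among laws on $\mathcal M$, and that $\sigma\ge d^{-4}$ and $n\sigma\ge n^{1/6}$. Combine Lemma 5.1, with $b=n/(Lk)$, and Propositions 5.3 and 5.6. For $\delta\le s\le\log d$ we obtain
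$$(1-o(1))\frac{\log(n\sigma)}{\log n}\ \le\ \frac{e^s}L+A(\delta)\,\frac{K\log d}{\log n}\cdot\frac{\log(2/\sigma)}s .\tag{12}$$

To bound $\sigma$ from below, note that $n\sigma$ is twice the mean distance between two independent samples of $\mu$. If $\mathcal M$ has minimum distance at least $d_{\min}$, Fano's inequality gives
$$n\sigma\ \ge\ 2d_{\min}\big(1-\max_{\mathbf u}\mu(\mathbf u)\big)\ \ge\ 2d_{\min}\,\frac{H(\mu)-1}{\log_2|\mathcal M|}.\tag{13}$$

PROOF OF THEOREM 3.1: Put $\delta=1$, $s=1+3A(1)K\log(3/\tau)$ and $L=3e^s$. Suppose that $\mathcal M$ has minimum distance at least $\tau n$ and $\log_2|\mathcal M|\ge2Lk$. Let $\mu$ maximise $H-LkS/n$. Comparison with the uniform law gives $H(\mu)\ge\frac12\log_2|\mathcal M|$, so $\sigma\ge2\tau/3$ by (13). The left side of (12) now tends to 1, while the right side is at most $2/3$. Hence $\log_2C_\tau<2Lk$. ∎

PROOF OF THEOREM 3.2: The lower bound is Theorems 4.1 and 4.2. For the upper bound, suppose that some network has a set $\mathcal M$ of $\lceil2^{(1+\eta)k}\rceil$ $\epsilon$-dominators.

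First, $d_{\min}\ge n/d^3$. Let two members of $\mathcal M$ differ on a set $W$, and let $i\in W$. If $i$ had at most one input in $W$, the two probe laws on $\partial i$ would be within total variation $1-2\rho$. One of the memories would then fail at $i$ with probability at least $\rho>\epsilon$. So $W$ spans at least $2|W|$ links, and Lemma 5.4(a) applies.

Now let
$$g(x)=(1+\eta/3)x+(\eta/3)\sqrt x ,$$
and let $\mu$ maximise $H-k\,g(S/n)$ among laws on $\mathcal M$. Comparison with the uniform law gives $H(\mu)\ge\eta k/3$. By (13), $\sigma\ge d^{-4}$ for large $n$. Also $H\le S=O(n\sigma\log(2/\sigma))$, so $n\sigma=\Omega(d/\log^2n)$. The first bound for $d\le n^{1/5}$, and the second for larger $d$, give $n\sigma\ge n^{1/6}$.

Since $g$ lies below its tangent lines, $\mu$ also maximises $H-LkS/n$ with $L=g'(S(\mu)/n)$. A sign of variance $v$ has at most $\sqrt v$ bits of entropy, so $S(\mu)/n\le\sqrt\sigma$. Therefore
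$$L\ge1+\eta/3+(\eta/6)\,\sigma^{-1/4}.$$
Define $\delta$ by $e^\delta=1+\eta/6$. Choose $\sigma_0\le\min\{1/2,e^{-8\delta}\}$ with $(6/\eta)\sigma_0^{1/8}\le1/14$.

If $\sigma\ge\sigma_0$, take $s=\delta$ in (12):
$$1-o(1)\le\frac{1+\eta/6}{1+\eta/3}+\frac{A(\delta)\,\chi\log(2/\sigma_0)}\delta .$$
If $\sigma<\sigma_0$, take $s=\frac18\log(1/\sigma)$, which lies in $[\delta,\log d]$:
$$\tfrac16-o(1)\le\tfrac1{14}+16A(\delta)\chi .$$
Both inequalities are false when $\chi$ is small enough in terms of $\eta$ alone. ∎
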